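# Asynchronous Parallel Actor-Critic versus Policy Gradient Methods for the Linear Quadratic Regulator: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous parallel policy gradient (PG) methods solve the continuous-time linear quadratic regulator (LQR) to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, but their rollouts lengthen as $\epsilon$ decreases. We show that this sequential cost is unavoidable without a critic, and that a critic removes it. With short rollouts and bounded gains, every algorithm that observes only pairs of rollout costs needs $\Omega(\epsilon^{-1/6})$ rollouts on an open set of systems. With freely chosen horizons and $M$ random-search workers, every master needs time $\Omega(\log^2(1/\epsilon)/\log(1+M))$ in the worst case, as long as $1+M\le\epsilon^{-1/7}$. We then give an asynchronous zero-order actor-critic method that needs $O(\log(1/\epsilon))$ rollouts of fixed length and has linear speedup. Its analysis uses a Lyapunov function that is jointly convex in the actor and the critic, so its stepsize does not depend on the delays, which may be unbounded.

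**Index Terms:** Linear quadratic regulator, policy gradient, actor-critic, asynchronous parallel methods, lower bounds.

## I. Introduction

The LQR is the standard test problem for the theory of reinforcement learning in continuous control. Zero-order PG methods converge globally on it using only the costs of system rollouts [2]–[4]. Large applications spread such rollouts over asynchronous workers, as in the A3C algorithm [5]. To quantify the benefit, Sha, Zhao and You [1] analyzed an asynchronous zero-order PG (AZOPG) method and proved linear speedup in the number of rollouts. They left asynchronous actor-critic methods for the LQR to future work.

However, counting rollouts hides a sequential cost. The results of [1], [4] require a horizon of order $\log(1/\epsilon)$, so their running time is of order $\log^2(1/\epsilon)$. A3C instead stops each rollout early and lets a critic estimate the remaining cost. This raises a basic question: can more workers, or a better master, replace the critic?

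We show that it takes polynomially many workers in $1/\epsilon$ to do so.

1. With short rollouts, every two-point algorithm with bounded gains needs $\Omega(\epsilon^{-1/6})$ rollouts, however it chooses the gains and processes the costs (Theorem 1).
2. With the workers of the AZOPG, bounded gains and adaptively chosen horizons, every master needs time $\Omega(\log^2(1/\epsilon)/\log(1+M))$ when $1+M\le\epsilon^{-1/7}$ (Theorem 2).
3. With a critic, $O(\log(1/\epsilon))$ short rollouts suffice on every stabilizable system. The method has linear speedup, tolerates unbounded delays and needs no stabilizing initial policy (Theorem 3 and Corollary 1).

Lower bounds for parallel stochastic optimization [7], [8] concern general function classes and an oracle of fixed quality. Here the master can buy a better oracle with a longer rollout. For the LQR, Tu and Recht [9] separate particular model-free and model-based algorithms by factors polynomial in the dimension and horizon. Our separation is exponential and covers whole classes of algorithms. We know of no earlier lower bound on the simulation time of zero-order methods for the LQR.

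Linear speedup of A3C under bounded delays is studied in [6], outside the LQR setting. The actor-critic analyses for the LQR in [10]–[12] are sequential and work with stabilizing gains. Value iteration [13] and discount annealing [14] are earlier ways to avoid a stabilizing initial policy.

We borrow several ideas. The integral temporal-difference error comes from [15]. Weighting the policy error by the optimal state distribution is standard for policy mirror descent [16], [17]. Delay-independent convergence through contraction and averaging appears in [18], [19]. Our lower bounds use Bayesian Fisher information [20] and a smoothing argument for Gaussian polynomials [21].

Section II formulates the problem and Section III states the results. Sections IV and V prove them. Section VI gives examples and Section VII concludes. Three technical proofs are in the appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle={\rm Tr}(A^TB)$. For a pair, $\|(K,S)\|^2=\|K\|_F^2+\|S\|_F^2$. We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable and TV for total variation distance. The positive constants $c,C$ may change from line to line. They never depend on $\epsilon$, $M$ or the delays.

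## II. Problem Formulation

### A. The parameterized continuous-time LQR

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and running cost $x^TQx+u^TRu$. Throughout, $Q,R\succ0$ and $(A,B)$ is stabilizable. For the policy $u=-Kx$, let $A_K=A-BK$. A rollout of horizon $\tau$ from $x(0)=\zeta$ has cost

$$f_\zeta^\tau(K)=\zeta^TP_\tau(K)\zeta,\qquad P_\tau(K)=\int_0^\tau e^{A_K^Tt}(Q+K^TRK)e^{A_Kt}\,dt .$$

The objective is $f(K)={\rm Tr}\,P_\infty(K)$ for stabilizing $K$, and $f(K)=+\infty$ otherwise. Its minimizer is $K^*=R^{-1}B^TP^*$, where $P^*=P_\infty(K^*)\succ0$. With $\tilde K=K-K^*$, the Riccati equation gives, for every $K$,

$$A_K^TP^*+P^*A_K+Q+K^TRK=\tilde K^TR\tilde K. \tag{1}$$

For stabilizing $K$, let $X(K)$ solve $A_KX+XA_K^T+I=0$. We call $K$ *$\epsilon$-accurate* if $f(K)-f(K^*)\le\epsilon$.

**Lemma 1.** For small $\epsilon$, every $\epsilon$-accurate $K$ satisfies $\|\tilde K\|_F^2\le C\epsilon$, and every $K$ with $\|\tilde K\|_F^2\le c\epsilon$ is $\epsilon$-accurate.

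The proof is in Appendix A.

### B. PG methods and the asynchronous parallel setting

A master directs $M$ workers. A *job* consists of two rollouts with a common horizon and a common initial state.

**Assumption 1 (Initial states).** Each job uses a fresh $\zeta\sim\mathcal N(0,I)$, which is not disclosed to the master.

For the lower bounds, a job of horizon $\tau$ takes $1+\tau$ time units, one for communication and $\tau$ for simulation. The master may assign a job to an idle worker at any time. Its decisions and its output are arbitrary measurable functions of its own randomness and the replies received so far. We consider two classes of algorithms.

- In a **two-point algorithm**, the master chooses $K_+,K_-,\tau$ and receives both $f_\zeta^\tau(K_+)$ and $f_\zeta^\tau(K_-)$.
- In a **random-search algorithm**, the master chooses $K$, $r\in(0,1]$ and $\tau>0$. The worker draws $U$ uniformly from the Frobenius sphere of radius $\sqrt{mn}$, and returns $U$ and
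$$Y=\frac{f_\zeta^\tau(K+rU)-f_\zeta^\tau(K-rU)}{2r}.$$

The second class contains the AZOPG and the random search method of [4]. It also contains every method that uses the same messages for Newton steps, extrapolation or model fitting.

An algorithm *solves a family of systems to accuracy $\epsilon$* if, on each member, its output is $\epsilon$-accurate with probability at least $3/4$.

## III. The Limits of Parallel PG and the Asynchronous Actor-Critic Method

### A. Limits of learning without a critic

We first keep the rollouts short.

**Theorem 1.** Let $m=1$, $n\ge4$ and $H=B^TQ$. Suppose that $A$ has no real eigenvalue and that each of the triples

$$(H,\ HA,\ HA^2),\qquad (H,\ HA,\ B^TA^TQ) \tag{2}$$

is linearly independent. Then for every $g>0$ there is $\bar\tau>0$ with the following property. Fix $\underline\tau\in(0,\bar\tau]$ and a small $s_0>0$. Consider a two-point algorithm with $\|K_\pm\|\le g$ and $\tau\in[\underline\tau,\bar\tau]$. For small $\epsilon$, if it solves the family $\{(A+sI,B):0\le s\le s_0\}$ to accuracy $\epsilon$ with at most $\mathcal J$ jobs, then

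$$\mathcal J\ge c\,\epsilon^{-1/6}.$$

Only one scalar is unknown in this family. Replacing $(A,B)$ by $(\lambda A,\lambda B)$ divides $\bar\tau$ by $\lambda$. Hence any prescribed bound on the horizon is too short for some system.

Next we let the master choose all horizons freely. For $g\ge2$ and $a=g+4$, consider

$$\dot x_0=\theta^Tz+u,\qquad \dot z=-az,\qquad Q=I,\quad R=1, \tag{3}$$

where $x_0\in\mathbb R$, $z\in\mathbb R^6$ and $\|\theta\|\le1$. These systems are stabilizable, though not controllable. The Riccati equation gives $K^*=(1,\ \theta^T/(1+a))$.

**Theorem 2.** Suppose that a random-search algorithm with $M$ workers and $\|K\|\le g$ solves the family (3) to a small accuracy $\epsilon$ by time $T\ge1$. Then

$$\log(1/\epsilon)\le 6\log(1+M)+C\sqrt{T\log(1+M)},$$

where $C$ depends only on $g$. In particular, if $1+M\le\epsilon^{-1/7}$, then

$$T\ge c\,\frac{\log^2(1/\epsilon)}{\log(1+M)}.$$

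For fixed $M$, this is the order of iterations times horizon in [1], [4]. Reaching time $O(\log(1/\epsilon))$ requires $M\ge\epsilon^{-c}$ workers.

### B. The AZOAC

We now define the asynchronous zero-order actor-critic (AZOAC) method. The master stores $\Theta=(K,S)$, where the symmetric matrix $S$ represents the critic $x^TSx$. The temporal-difference error of a rollout is

$$\delta_\zeta(K,S)=\frac1\tau\left[f_\zeta^\tau(K)+x(\tau)^TSx(\tau)-\zeta^TS\zeta\right].$$

**Algorithm 1: One job of an AZOAC worker**

1. Pull the latest $\Theta=(K,S)$.
2. Draw $U$ as above. Independently, draw $V$ uniformly from the symmetric matrices with $\|V\|_F^2=n(n+1)/2$.
3. Run two rollouts from a fresh $\zeta$ to obtain $\delta_\pm=\delta_\zeta(K\pm rU,S)$.
4. Form
$$G=\left(-\frac{\delta_+-\delta_-}{4r}\,U,\ \ \frac{\delta_++\delta_-}{4}\,(\zeta^TV\zeta-{\rm Tr}\,V)\,V\right).$$
5. Push the updated pair $\Theta+\eta G$.

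The message depends on the rollouts through only three scalars, namely $\delta_+$, $\delta_-$ and $\zeta^TV\zeta$. After every $N$ arrivals, the master replaces its pair by their average:

$$\Theta_{j+1}=\frac1N\sum_{i=1}^N\left(\Theta_{j-d_{j,i}}+\eta G_{j,i}\right). \tag{4}$$

Here $d_{j,i}\in\{0,\dots,j\}$ is the delay, and $G_{j,i}$ is computed at $\Theta_{j-d_{j,i}}$. The master does not need to know the delays.

### C. Linear speedup of the AZOAC

Job durations may now be arbitrary, subject to one condition.

**Assumption 2 (Timing).** The job durations, and hence the delays, are independent of the samples $(\zeta,U,V)$.

We condition on the delays throughout. Let $\Theta^*=(K^*,P^*)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $K_0$ be arbitrary, and let $S_0\succeq0$. There are $c_0,\gamma,C_0,C_1>0$ such that the following holds whenever $\eta,\tau,r\in(0,c_0]$ and $N\ge32C_0$. For any delays, define

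$$w_0=1,\qquad w_{j+1}=\frac{1-\gamma\eta}{N}\sum_{i=1}^Nw_{j-d_{j,i}}.$$

Then for each $J$,

$$\|\Theta_J-\Theta^*\|^2\le C_1(w_J+r^4)$$

with probability at least $1-e^{-(N/C_0)^{1/5}}\sum_{j=0}^J(w_j+r^4)$. The constants depend only on upper bounds for $n$, $m$, $\|A\|$, $\|B\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$, $\|P^*\|$ and $\|\Theta_0\|$.

**Corollary 1.** In Theorem 3, suppose that every worker pulls immediately after it pushes.

(a) For all job durations, $\sum_{j\ge0}w_j\le(1+M/N)/(\gamma\eta)$. In particular, $w_j\to0$.

(b) Suppose that the durations lie in $[\underline t,\bar t]$ with $\underline t>0$. Let $M\le N$, $r\le\sqrt\epsilon$ and $N\ge C_0\log^5(3/(\gamma\eta\beta))$, where $\beta\in(0,1)$. For small $\epsilon$, with probability at least $1-\beta$, the AZOAC returns an $\epsilon$-accurate policy within time

$$C\,\frac{\bar t^{\,2}}{\underline t\,\eta}\cdot\frac NM\,\log\frac1\epsilon .$$

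None of $\tau,\eta,N$ depends on $\epsilon$, and the constants are uniform over the families in Theorems 1 and 2. Take $g$ large and $\underline\tau$ small in Theorem 1. Under the same limits on gains and horizons, the critic then reduces the number of jobs from $\Omega(\epsilon^{-1/6})$ to $O(\log(1/\epsilon))$. On the family (3), one AZOAC worker is asymptotically faster than $\epsilon^{-o(1)}$ random-search workers.

The separation concerns information. A critic evaluates quadratic functions at the two ends of a rollout, which a cost-only worker cannot do. The lower bounds do not apply to methods that record states and identify $(A,B)$ from them.

## IV. Proofs of Theorems 1 and 2

Linear convergence of two-point methods relies on the cost difference becoming small for all initial states at once. We show that truncating the rollouts prevents this. We then convert the remaining noise into a bound on the information in a job.

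### A. Preliminary Lemmas

Write $K_\pm=K\pm rU$ and define

$$\bar P(s)=\frac{P_s(K_+)+P_s(K_-)}2,\qquad D=\frac{P_\tau(K_+)-P_\tau(K_-)}{2r}.$$

**Lemma 2.** With $x(t)=e^{A_Kt}\zeta$,

$$\zeta^TD\zeta=2\int_0^\tau (Ux(t))^T\left(RK-B^T\bar P(\tau-t)\right)x(t)\,dt. \tag{5}$$

*Proof.* We have $\frac{d}{ds}P_s(K)=A_K^TP_s+P_sA_K+Q+K^TRK$ and $P_0=0$. Subtract the equations for $K_+$ and $K_-$. As a function of the horizon, $D$ then satisfies

$$D'=A_K^TD+DA_K+U^T(RK-B^T\bar P)+(RK-B^T\bar P)^TU,\qquad D(0)=0.$$

Variation of constants gives (5). ∎

Formula (5) extends $D$ smoothly to $r=0$. The next lemma is proved in Appendix B.

**Lemma 3.** If $y$ is a Gaussian scalar with any mean and variance $\sigma^2$, then ${\rm TV}(y^2,y^2+h)\le C\sqrt{|h|}/\sigma$ for every $h\in\mathbb R$, with $C$ absolute.

### B. Short rollouts always leave noise

**Lemma 4.** Under the hypotheses of Theorem 1, for each $g$ there is $\bar\tau>0$ such that $D$ is not a scalar multiple of $\bar P(\tau)$ whenever $\|U\|=1$, $r\ge0$, $\|K_\pm\|\le g$ and $0<\tau\le\bar\tau$.

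*Proof.* Otherwise there is a sequence with $\tau\to0$ and $D=\lambda\bar P(\tau)$, along which $(K,r,U)$ converges. Consider the row vectors

$$\alpha(t)=Ue^{A_Kt},\qquad \beta(t)=\left(RK-B^T\bar P(\tau-t)\right)e^{A_Kt}.$$

Their derivatives up to order three are uniformly bounded on $[0,\tau]$. Let $\ell_0,\ell_1,\ell_2$ be the orthonormal polynomials of degrees $0,1,2$ on $[0,1]$. By Taylor's formula,

$$\alpha_k:=\tau^{-k}\int_0^1\alpha(\tau s)\ell_k(s)\,ds=b_k\,\alpha^{(k)}(0)+O(\tau),$$

where $b_k=\int_0^1s^k\ell_k(s)\,ds/k!\ne0$. Define $\beta_k$ in the same way.

The functions $\alpha(\tau s)$ and $\beta(\tau s)$ are within $O(\tau^3)$ of quadratic polynomials in $s$. Parseval's identity and (5) therefore give, uniformly over unit vectors $\zeta$,

$$\frac{\zeta^TD\zeta}{2\tau}=\sum_{k=0}^2\tau^{2k}(\alpha_k\zeta)(\beta_k\zeta)+O(\tau^6).$$

Since $n\ge4$, some unit vector is annihilated by $\alpha_0,\alpha_1,\alpha_2$. Also, $\bar P(\tau)/\tau$ is bounded and eventually dominates $Q/2$. Hence $\lambda=O(\tau^6)$, and for all unit $\zeta$,

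$$(\alpha_0\zeta)(\beta_0\zeta)+\tau^2(\alpha_1\zeta)(\beta_1\zeta)+\tau^4(\alpha_2\zeta)(\beta_2\zeta)=O(\tau^6). \tag{6}$$

From now on, $K,r,U$ denote the limits. We use three times that if a product of two linear forms vanishes on a subspace, then one factor vanishes on it.

First, the limit of (6) is $(U\zeta)(RK\zeta)=0$, so $K=0$. Put $Q_\infty=Q+r^2U^TRU$. Then $\bar P'(\tau)\to Q_\infty$ and $\bar P''(\tau)\to A^TQ_\infty+Q_\infty A$. Therefore

$$\alpha^{(k)}(0)\to UA^k,\qquad \beta'(0)\to B^TQ_\infty,\qquad \beta''(0)\to B^TQ_\infty A-B^TA^TQ_\infty .$$

Second, restrict (6) to $\ker\alpha_0$ and divide by $\tau^2$. In the limit, $(UA\zeta)(B^TQ_\infty\zeta)=0$ on $\ker U$. Since $A$ has no real eigenvalue, $U$ and $UA$ are independent. Thus $B^TQ_\infty$ is a multiple of $U$, and so is the nonzero row $H=B^TQ$.

Third, restrict (6) to $\ker\alpha_0\cap\ker\alpha_1$ and divide by $\tau^4$. These subspaces converge to $\ker U\cap\ker UA=\ker H\cap\ker HA$. On this subspace, the limit of $\beta''(0)$ equals $-B^TA^TQ$. Hence $(HA^2\zeta)(B^TA^TQ\zeta)=0$ there, which contradicts the independence of the triples (2). ∎

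### C. Proving Theorem 1

Write each query as $K_\pm=K\pm rU$ with $\|U\|=1$ and $r\ge0$. On the system $(A+sI,B)$, the reply is a function, not depending on $s$, of

$$Y_s=\left(\zeta^T\bar P(\tau)\zeta,\ \zeta^TD\zeta\right).$$

The admissible $(K,r,U,\tau)$ form a compact set, and $\bar P(\tau)$ and $D$ are smooth in these variables and in $s$. Let $d_1\ge\dots\ge d_n$ be the eigenvalues of $\bar P^{-1/2}D\bar P^{-1/2}$. By Lemma 4 and compactness, for all queries and all small $s$,

$$\bar P\succeq cI,\qquad |d_i|\le C,\qquad d_1-d_n\ge c,\qquad \mathbb E\|Y_s-Y_0\|\le Cs .$$

Simultaneous diagonalization gives $Y_s=(\sum_i y_i^2,\sum_i d_iy_i^2)$, where $y$ is Gaussian with covariance at least $cI$. A shift of $Y_s$ by $h\in\mathbb R^2$ is obtained by shifting $y_1^2$ and $y_n^2$ by $O(\|h\|)$. Apply Lemma 3 to each of them, conditionally on the other coordinates. This gives ${\rm TV}(Y_s,Y_s+h)\le C\sqrt{\|h\|}$.

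Let $\xi\sim\mathcal N(0,I_2)$ be independent of $\zeta$. For every $\sigma>0$,

$${\rm TV}(Y_0,Y_s)\le C\sqrt\sigma+{\rm TV}(Y_0+\sigma\xi,\ Y_s+\sigma\xi)\le C\sqrt\sigma+Cs/\sigma .$$

The choice $\sigma=s^{2/3}$ gives $Cs^{1/3}$. Couple the runs on the two systems until their replies first differ. Their outputs then have TV distance at most $C\mathcal Js^{1/3}$.

Differentiating the Riccati equation at $s=0$ gives $A_{K^*}^T\dot P+\dot PA_{K^*}+2P^*=0$. Thus $\dot P\succ0$, and $dK^*/ds=R^{-1}B^T\dot P\ne0$. By Lemma 1, the two systems have no common $\epsilon$-accurate gain when $s=C'\sqrt\epsilon$ with $C'$ large. Success on both forces the outputs to have TV distance at least $1/2$. Hence $\mathcal J\ge c\epsilon^{-1/6}$. ∎

### D. Bounding the information in one job

We turn to the family (3). Write $K=(k,\kappa^T)$ and $U=(U_0,U_z^T)$. Choose a unit vector $v\in\mathbb R^6$ orthogonal to $\theta$ and $\kappa$, and put $U_v=U_z^Tv$. Define

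$$b=\min(\tau,1)^2\|K\|+\min(\tau,1)^3 .$$

**Lemma 5.** There is $C_2$, depending only on $g$, such that for all admissible queries and all $\|\theta\|\le1$,

$$\max_i\|\partial D/\partial\theta_i\|\le Ce^{C_2\tau}b,\qquad \|D\|\ge ce^{-C_2\tau}b\,\min(|U_0|,|U_v|).$$

The proof is in Appendix C.

At most $MT$ replies arrive by time $T$. Define a *smoothed experiment* by replacing each $Y=\zeta^TD\zeta$ with $Y+\sigma\xi$. Here $\xi$ is a fresh standard Gaussian and

$$\sigma=c_1e^{-C_2\tau}b/(MT)^2 .$$

This noise level does not depend on $\theta$. Apply Lemma 3 along an eigenvector of $D$ whose eigenvalue has the largest modulus. Together with Lemma 5, this shows that smoothing changes the law of one reply by at most

$$C\,\mathbb E\sqrt{\sigma/\|D\|}\le\frac{C\sqrt{c_1}}{MT}\,\mathbb E\left(|U_0|^{-1/2}+|U_v|^{-1/2}\right)$$

in TV distance. The expectation is a finite constant, since $U_0$ and $U_v$ are coordinates of a uniform vector on a sphere in $\mathbb R^7$. For small $c_1$, the algorithm therefore succeeds in the smoothed experiment with probability at least $1/2$.

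For a query $q=(K,r,\tau)$, let $I(q,\theta)$ be the trace of the Fisher information about $\theta$ in the smoothed reply. Let $\mathcal V\subset\mathbb R^6$ be a two-dimensional subspace containing $\kappa$ and $U_z$.

**Lemma 6.** We have

$$I(q,\theta)\le C(MT)^4e^{4C_2\tau},\qquad I(q,\theta)\le\mathbb E_U\frac{4}{{\rm dist}(\theta,\mathcal V)^2}. \tag{7}$$

*Proof.* The law of $U$ does not depend on $\theta$, so we condition on $U$. Revealing more data can only increase Fisher information. If $\zeta$ is revealed, the information is $\mathbb E\|\nabla_\theta Y\|^2/\sigma^2$. Lemma 5 then gives the first bound.

For the second, write $\zeta=(\zeta_0,\zeta_z)$ and let $\Pi$ be the orthogonal projection onto $\mathcal V$. In both rollouts, $x_0(t)$ and $u(t)$ are known functions of $(\zeta_0,\Pi\zeta_z,\theta^T\zeta_z)$. The cost of $z$ cancels in the difference. It thus suffices to bound the information in this triple.

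Given the first two entries, the third is $\mathcal N(\theta^T\Pi\zeta_z,\rho^2)$ with $\rho={\rm dist}(\theta,\mathcal V)$. For $\rho>0$, the trace of its Fisher information is

$$\frac{\mathbb E\|\Pi\zeta_z\|^2+2\|\nabla\rho\|^2}{\rho^2}=\frac4{\rho^2}.\qquad∎$$

### E. Proving Theorem 2

Hardy's inequality [22] states that $\int\phi^2/\|x\|^2\le\int\|\nabla\phi\|^2$ for $\phi\in C_c^\infty(\mathbb R^4)$. Apply it on slices orthogonal to an affine plane $\mathcal V\subset\mathbb R^6$. For every probability density $\pi=\phi^2$ with $\phi\in C_c^\infty(\mathbb R^6)$, this gives

$$\mathbb E_\pi\frac4{{\rm dist}(\theta,\mathcal V)^2}\le\mathbb E_\pi\|\nabla\log\pi\|^2. \tag{8}$$

Draw $\theta$ from a fixed density of this form supported in the unit ball, and run the smoothed experiment. Fix the master's randomness so that the average success probability is at least $1/2$. Let $\mathcal H_t$ denote the replies received by time $t$, and let $\pi_t$ be the posterior. The likelihood is positive and smooth in $\theta$, so (8) applies to $\pi_t$. Put

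$$\mathcal I(t)=\mathbb E\|\nabla\log\pi_t(\theta)\|^2 .$$

The query behind each reply, and its arrival time, are determined by the earlier replies. The posterior score is the prior score plus the scores of the received replies. Given $\theta$, the latter are martingale differences. Hence

$$\mathcal I(t)=\mathcal I(0)+\mathbb E\sum_{\text{jobs finished by }t}I(q,\theta).$$

Consider the jobs that finish in a window $(t,t+\ell]\subset[0,T]$.

- At most $M$ of them were assigned by time $t$, and their queries are determined by $\mathcal H_t$. By the second bound in (7) and by (8) for $\pi_t$, they contribute at most $M\mathcal I(t)$.
- The others have $\tau\le\ell$. By the first bound in (7), they contribute at most $C(MT)^5e^{4C_2\ell}$.

Thus $\mathcal I(t+\ell)\le(1+M)\mathcal I(t)+C(MT)^5e^{4C_2\ell}$. Splitting $[0,T]$ into $\nu$ equal windows yields

$$\mathcal I(T)\le C(1+M)^\nu(MT)^5e^{4C_2T/\nu}. \tag{9}$$

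By Lemma 1 and the formula for $K^*$, the output defines an estimate $\hat\theta$ with $\|\hat\theta-\theta\|^2\le C\epsilon$ with probability at least $1/2$. Apply (8) to $\pi_T$ and a plane through $\hat\theta$. Then

$$\frac1{2C\epsilon}\le\mathbb E\|\hat\theta-\theta\|^{-2}\le\frac{\mathcal I(T)}4 .$$

Combine this with (9) for $\nu=\lceil\sqrt{T/\log(1+M)}\rceil$ and take logarithms:

$$\log(1/\epsilon)\le C+5\log T+6\log(1+M)+C\sqrt{T\log(1+M)} .$$

The first two terms on the right are absorbed by the last. ∎

## V. Proof of Theorem 3

We first construct a convex Lyapunov function for the mean update. We then bound the bias and noise of one message, and finish by induction. All constants in this section depend only on the bounds listed in Theorem 3.

### A. A convex Lyapunov function

Define

$$E=RK-B^TS,\qquad W=A_K^TS+SA_K+Q+K^TRK,\qquad F(\Theta)=(-E,W).$$

Both $E$ and $W$ vanish at $\Theta^*$. Put $\tilde\Theta=\Theta-\Theta^*$, $\tilde S=S-P^*$ and $X^*=X(K^*)$. Let

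$$\mu(S)=\min\{\mu\ge0:\tilde S+\mu P^*\succeq0\}.$$

This function is convex and Lipschitz, and $\mu(S)\le1$ exactly when $S\succeq0$.

Let $\sigma_X=\lambda_{\min}(X^*)$ and $q=\lambda_{\min}(Q)/\|P^*\|$. Our Lyapunov function is

$$L(\Theta)={\rm Tr}\left[(\tilde S+\tilde K^T\tilde K)X^*\right]+a_1\mu(S)+a_2\|\tilde K\|_F,$$

where

$$a_1={\rm Tr}(P^*X^*)+(\sigma_X+2/q)\,{\rm Tr}\,P^*,\qquad a_2=\frac1{2+2\|B\|}.$$

Set $\bar L=L(\Theta_0)+1$ and $\Omega=\{\Theta:S\succeq0,\ L(\Theta)\le\bar L\}$.

**Lemma 7.** The function $L$ is convex and satisfies $L\ge c\|\tilde\Theta\|$. For $\Theta\in\Omega$ and small $\eta$,

$$L(\Theta+\eta F(\Theta))\le L(\Theta)-c\eta\|\tilde\Theta\|, \tag{10}$$

$$\mu(S+\eta W)\le(1-q\eta)\mu(S)+C\eta^2\|\tilde\Theta\|. \tag{11}$$

*Proof.* Each term of $L$ is convex. Write $\mu=\mu(S)$ and $Z=\tilde S+\mu P^*\succeq0$. Since $\|\tilde S\|_F\le{\rm Tr}\,Z+\mu\,{\rm Tr}\,P^*$, we have

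$${\rm Tr}\,\tilde S\ge\|\tilde S\|_F-2\mu\,{\rm Tr}\,P^*, \tag{12}$$

and

$${\rm Tr}(\tilde SX^*)\ge\sigma_X\|\tilde S\|_F-\mu\left(\sigma_X{\rm Tr}\,P^*+{\rm Tr}(P^*X^*)\right).$$

Hence $L\ge\sigma_X\|\tilde S\|_F+a_2\|\tilde K\|_F$, and $\Omega$ is compact and convex.

By (1),

$$W=A_K^TZ+ZA_K+(1-\mu)\tilde K^TR\tilde K+\mu(Q+K^TRK).$$

Using $\mu\le1$ and $Q\succeq qP^*$, we obtain

$$\tilde S+\eta W\succeq(I+\eta A_K)^TZ(I+\eta A_K)-\eta^2A_K^TZA_K-(1-q\eta)\mu P^* .$$

The first term on the right is positive semidefinite, and $\|Z\|\le C\|\tilde\Theta\|$. This proves (11).

Next, $W$ is quadratic in $K$, and its value at $(K^*,S)$ is $A_{K^*}^T\tilde S+\tilde SA_{K^*}$. Expanding about $K$ gives

$$W-\tilde K^TE-E^T\tilde K=A_{K^*}^T\tilde S+\tilde SA_{K^*}-\tilde K^TR\tilde K .$$

Take the trace against $X^*$. The step $\eta F$ changes the first term of $L$ by at most

$$-\eta\,{\rm Tr}\,\tilde S+\eta^2\,{\rm Tr}(E^TEX^*).$$

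Finally, $\tilde K-\eta E=(I-\eta R)\tilde K+\eta B^T\tilde S$. For $\eta\le1/\|R\|$, this gives

$$\|\tilde K-\eta E\|_F\le(1-\eta\lambda_{\min}(R))\|\tilde K\|_F+\eta\|B\|\|\tilde S\|_F .$$

Add the three contributions and use (12), $a_1q\ge2\,{\rm Tr}\,P^*$ and $a_2\|B\|\le1/2$. The change in $L$ is at most

$$-\eta\left(\tfrac12\|\tilde S\|_F+a_2\lambda_{\min}(R)\|\tilde K\|_F\right)+C\eta^2\|\tilde\Theta\| ,$$

which proves (10). ∎

### B. Bias and noise of one message

**Lemma 8.** For $\Theta\in\Omega$ and $\tau,r\le1$,

$$\|\mathbb EG-F(\Theta)\|\le C(\tau\|\tilde\Theta\|+r^2),\qquad \|G\|\le C(1+\|\zeta\|^4)(\|\tilde\Theta\|+r^2).$$

*Proof.* Integrating $\frac d{dt}x^TSx$ along a rollout gives $\delta_\zeta(K,S)=\zeta^TW_\tau\zeta$, where

$$W_\tau=\int_0^1e^{A_K^T\tau s}\,W\,e^{A_K\tau s}\,ds .$$

This matrix is smooth in $(K,S,\tau)$, and $W_0=W$. Moreover, $\partial_KW[U]=U^TE+E^TU$. Thus both $W_\tau$ and $\partial_KW_\tau$ vanish at $\Theta^*$ for every $\tau$. On $\Omega$ they are therefore $O(\|\tilde\Theta\|)$, and they differ from their values at $\tau=0$ by $O(\tau\|\tilde\Theta\|)$.

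Taylor's formula gives

$$\frac{\delta_+-\delta_-}{2r}=\zeta^T\partial_KW_\tau[U]\zeta+O(r^2\|\zeta\|^2),\qquad \frac{\delta_++\delta_-}2=\zeta^TW_\tau\zeta+O(r^2\|\zeta\|^2).$$

This proves the bound on $\|G\|$. The bound on the mean follows from $\mathbb E[\langle E,U\rangle U]=E$, $\mathbb E[\langle W,V\rangle V]=W$, and

$$\mathbb E_\zeta\left[\zeta^T\partial_KW[U]\zeta\right]=2\langle E,U\rangle,\qquad \mathbb E_\zeta\left[(\zeta^TW\zeta)(\zeta^TV\zeta-{\rm Tr}\,V)\right]=2\langle W,V\rangle .\qquad∎$$

Truncation now causes only a relative error. This is what the critic changes, in contrast to Lemma 4.

### C. Proving Theorem 3

Let $\Phi(\Theta)=\Theta+\eta\,\mathbb EG$, and regard $\mu$ as a function of the pair. Both $L$ and $\mu$ are Lipschitz on bounded sets. By Lemmas 7 and 8, there is $\gamma>0$ such that, for small $c_0$ and all $\Theta\in\Omega$,

$$L(\Phi(\Theta))\le(1-2\gamma\eta)L(\Theta)+C\eta r^2\le\bar L-\gamma\eta,\qquad \mu(\Phi(\Theta))\le1-q\eta/2. \tag{13}$$

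We also take $c_0\le\min\{1,1/(2\gamma)\}$. Write (4) as

$$\Theta_{j+1}=\frac1N\sum_i\Phi(\Theta_{j-d_{j,i}})+\eta\,\xi_j ,$$

where $\xi_j$ is the average of the centered increments. By convexity, the first term inherits the bounds $\bar L-\gamma\eta$ and $1-q\eta/2$, whatever the delays are. So there is $c_3>0$ such that $\Theta_0,\dots,\Theta_j\in\Omega$ on the event

$$\mathcal G_j=\{\|\xi_v\|\le c_3\ \text{for all } v<j\}.$$

Let $p=(N/C_0)^{1/5}\ge2$, and define

$$u_j=\|L(\Theta_j)1_{\mathcal G_j}\|_{L^p},\qquad \bar u_j^2=\frac1N\sum_iu_{j-d_{j,i}}^2 .$$

We use the inequality $\|\sum_iX_i\|_{L^p}^2\le(p-1)\sum_i\|X_i\|_{L^p}^2$, valid for real martingale differences and $p\ge2$ [23]. By Assumption 2, the samples of batch $j$ are independent of the earlier batches. Also, $\|\zeta\|^4$ has $L^p$ norm at most $Cp^2$. Applying the inequality coordinatewise and using Lemma 8, we get

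$$\|\xi_j1_{\mathcal G_j}\|_{L^p}\le\frac{Cp^{5/2}}{\sqrt N}(\bar u_j+r^2)=\frac C{\sqrt{C_0}}(\bar u_j+r^2). \tag{14}$$

For large $C_0$, convexity of $L$ together with (13) and (14) yields

$$u_{j+1}\le(1-2\gamma\eta)\bar u_j+C\eta r^2+C\eta\|\xi_j1_{\mathcal G_j}\|_{L^p}\le(1-\gamma\eta)\bar u_j+\gamma\eta C_3r^2 .$$

Induction and Minkowski's inequality now give

$$u_j\le\bar L\sqrt{w_j}+C_3r^2. \tag{15}$$

After enlarging $C_0$, the right side of (14) is at most $c_3(\sqrt{w_{j+1}}+r^2)/(2e)$. Since $w_{j+1},r\le1$ and $p\ge2$, Markov's inequality gives

$$\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})\le e^{-p}(w_{j+1}+r^4).$$

By (15), the event that $\mathcal G_J$ holds and $L(\Theta_J)>e(\bar L\sqrt{w_J}+C_3r^2)$ has probability at most $e^{-p}=e^{-p}w_0$. Sum these probabilities and use $L\ge c\|\tilde\Theta\|$. ∎

### D. Proving Corollary 1

Each $\Theta_j$ with $j\ge1$ is pulled at most $N$ times, and $\Theta_0$ at most $M+N$ times. Summing the recursion for $w_j$ gives

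$$\sum_{j=0}^Jw_j\le1+(1-\gamma\eta)\Big(\sum_{j=0}^Jw_j+\frac MN\Big),$$

which proves (a).

For (b), at most $M(\bar t/\underline t+1)$ messages arrive during one job. Hence $d_{j,i}\le\bar d:=\bar t/\underline t+2$. By induction, $w_j\le(1-\gamma\eta)^{j/(\bar d+1)}$.

Take $J=\lceil C(\bar d+1)\eta^{-1}\log(1/\epsilon)\rceil$. For small $\epsilon$, we have $(J+1)r^4\le1$. Theorem 3, part (a) and Lemma 1 then show that $K_J$ is $\epsilon$-accurate, except with probability at most $3e^{-p}/(\gamma\eta)\le\beta$. The $JN$ jobs finish within time $\bar t\lceil JN/M\rceil$. ∎

## VI. Examples

We give two exact examples and report no simulations.

The first satisfies the hypotheses of Theorem 1. Take $Q=I$, $R=1$ and

$$A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\-1&0&0&0\end{bmatrix},\qquad B=e_1 .$$

This system is controllable, and its characteristic polynomial $s^4+1$ has no real root. The rows $H,HA,HA^2,B^TA^TQ$ are $e_1^T,e_2^T,e_3^T,-e_4^T$. All hypotheses are open conditions, so the exponential separation also holds for every nearby system.

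The second shows why the update (4) needs the critic. Take $A=0$, $B=R=I_2$ and $Q={\rm diag}(1,16)$, so that $K^*={\rm diag}(1,4)$. The gain

$$K_0=\begin{bmatrix}-3&1\\-13&4\end{bmatrix}$$

has trace and determinant equal to $1$, so it is stabilizing. Yet $\det((K_0+K^*)/2)=-3/4$. A master near $K^*$ that averages a batch with half of its gains near $K_0$ thus leaves the stabilizing set, where $f$ is infinite and the PG is undefined. In the AZOAC, the averaged pair stays in the convex set $\Omega$, and learning continues even while the gain is not stabilizing.

## VII. Conclusion

We have quantified what a critic adds to parallel policy learning for the LQR. With short rollouts, it lowers the number of jobs from polynomial to logarithmic in $1/\epsilon$. With free horizons, random search needs polynomially many workers to match one actor-critic worker. The critic also supplies a convex Lyapunov function, which allows a stepsize independent of the delays.

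Several questions remain. We do not claim that the exponent $1/6$ is sharp. Theorem 2 uses random directions, and we do not know whether an analogue holds for all two-point algorithms. Theorem 3 relies on simulator resets and on delays that are independent of the samples.

## Appendix

### A. Proof of Lemma 1

For stabilizing $K$, take the trace of (1) against $X(K)$ to get

$$f(K)-f(K^*)={\rm Tr}(\tilde K^TR\tilde KX(K)).$$

Since $X(K)\succeq I/(2\|A_K\|)$, this is at least $c\|\tilde K\|_F^2/(1+\|\tilde K\|_F)$. The first claim follows.

Conversely, suppose that $\tilde K^TR\tilde K\preceq Q/2$. Then (1) gives $A_K^TP^*+P^*A_K\preceq-Q/2$. So $K$ is stabilizing and ${\rm Tr}(QX(K))\le2\,{\rm Tr}\,P^*$, which gives the second claim. ∎

### B. Proof of Lemma 3

We may assume $h>0$. The density of $y^2$ is $\pi(x)=\chi(x)/\sqrt x$, where $\chi(x)$ is the average of the Gaussian density at $\pm\sqrt x$. The supremum and the total variation of $\chi$ are both $O(1/\sigma)$. Therefore

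$$\int|\pi(x)-\pi(x-h)|\,dx\le2\int_0^{2h}\pi+h\int_h^\infty|\pi'|\le C\sqrt h/\sigma .\qquad∎$$

### C. Proof of Lemma 5

We first prove that, for every $\tau>0$,

$$\|D\|\ge c\,e^{-10a\tau}\tau^3\min(|U_0|,|U_v|). \tag{16}$$

Let $h=rU_0$ and $k_\pm=k\pm h$, so that $|k_\pm|\le a-1$. We index matrix entries by the directions of $x_0$ and $v$. The $(0,0)$ entry of $P_s(K_\pm)$ is

$$p_\pm(s)=(1+k_\pm^2)\int_0^se^{-2k_\pm t}\,dt .$$

Put $\psi_\pm(t)=k_\pm-p_\pm(\tau-t)$ and $\Psi=\psi_++\psi_-$.

Since $v\perp\theta,\kappa$, the $(0,v)$ entry of $P_s(K_\pm)$ solves $y'=-(k_\pm+a)y\pm rU_v(k_\pm-p_\pm)$ with $y(0)=0$. Together with (5), this gives $D_{00}=U_0I_1$ and $D_{0v}=U_vI_2/2$, where

$$I_1=\int_0^\tau\Psi e^{-2kt}\,dt,\qquad I_2=\int_0^\tau\left[\Psi\cosh(ht)-(\psi_+-\psi_-)\sinh(ht)\right]e^{-(k+a)t}\,dt .$$

The function $\Delta=2h-p_++p_-$ solves $\Delta'=-2k\Delta+2h(p_++p_-)$ with $\Delta(0)=2h$. So it has the sign of $h$, and $(\psi_+-\psi_-)\sinh(ht)\ge0$. Consequently,

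$$I_2\le\int_0^\tau\Psi\,\omega\,d\varrho,\qquad\text{where}\quad d\varrho=e^{-2kt}dt,\quad \omega(t)=\tfrac12\left(e^{-(a-k_+)t}+e^{-(a-k_-)t}\right).$$

On $[0,\tau]$ we have $\Psi'\ge e^{-2a\tau}$ and $\omega'\le-e^{-2a\tau}$. Let $\varrho_0\le\tau e^{2a\tau}$ be the mass of $\varrho$, and let $\bar\omega\in(0,1]$ be the mean of $\omega$ under $\varrho/\varrho_0$. Then

$$I_2-\bar\omega I_1\le\frac1{2\varrho_0}\iint(\Psi(t)-\Psi(s))(\omega(t)-\omega(s))\,d\varrho(t)\,d\varrho(s)\le-\frac{e^{-10a\tau}\tau^3}{12}.$$

Thus $|I_1|+|I_2|\ge e^{-10a\tau}\tau^3/12$, which proves (16).

For $\tau\ge1$, we have $1\le b\le g+1$. The lower bound follows from (16), and differentiating (5) gives the upper bound.

For $\tau\le1$ and $t\le\tau$, we have

$$e^{A_Kt}=I+O(t),\quad \partial_\theta e^{A_Kt}=O(t),\quad \bar P(t)=O(t),\quad \partial_\theta\bar P(t)=O(t^2).$$

Hence (5) gives $\partial_\theta D=O(\tau^2\|K\|+\tau^3)=O(b)$. It also gives $D=\tau(U^TK+K^TU)+O(\tau^2)$. Since $\|U^TK+K^TU\|\ge\|U\|\|K\|$, we get $b\le C\|D\|+C\tau^3$. Bounding $\tau^3$ by (16) completes the proof. ∎
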